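# Selecting a Minimax Estimator of a Normal Mean When the Covariance Matrix Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate normal mean, $p\ge3$, is to be estimated under quadratic loss with matrix $Q$, using a normal prior with covariance matrix $A$. The sampling covariance matrix $\Sigma$ is completely unknown, and $n$ degrees of freedom are available for it. Let $\kappa$ be the ratio of the extreme eigenvalues of $QA$. For $n\ge2$ with $n\ge40\log(n\kappa)$, and for any such $p$, we construct an estimator whose risk never exceeds that of the usual estimator. At every $\Sigma$ it attains the Bayes risk guarantee that Berger (1982) obtained for known $\Sigma$, apart from two explicit remainders. One is the cost of estimating the Bayes rule, and the other is proportional to $\log(n\kappa)/n$. A family of examples with $\kappa\ge n^{16}$ shows that both have the correct order. In particular, no fixed number of degrees of freedom recovers the known-covariance improvement for all $Q$ and $A$, even when $p=6$.

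## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$ and $Y_1,\dots,Y_n\sim N_p(0,\Sigma)$ are independent, where $p\ge3$ and neither $\theta$ nor the positive definite matrix $\Sigma$ is known. This is the canonical form of a normal sample of size $n+1$. For a given positive definite $Q$, an estimator has risk
$$R(\theta,\Sigma,\delta)=E\,(\delta-\theta)'Q(\delta-\theta).$$
We call $\delta$ *minimax* if
$$R(\theta,\Sigma,\delta)\le \operatorname{tr}(Q\Sigma)=R(\theta,\Sigma,X)\qquad\text{for all }\theta\text{ and all }\Sigma. \tag{1.1}$$
This is ordinary minimaxity for the loss divided by $\operatorname{tr}(Q\Sigma)$.

Berger (1982) proposed choosing among minimax estimators by their Bayes risk $r(\Sigma,\delta)$ under a $N_p(\mu,A)$ prior for $\theta$. We take $A$ positive definite. For known $\Sigma$, the Bayes rule is
$$\delta^B=X-B_\Sigma(X-\mu),\qquad B_\Sigma=\Sigma(\Sigma+A)^{-1}.$$
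Define the saving and the regret of $\delta$ by
$$\operatorname{Sav}(\Sigma,\delta)=\operatorname{tr}(Q\Sigma)-r(\Sigma,\delta),\qquad \operatorname{Reg}(\Sigma,\delta)=r(\Sigma,\delta)-r(\Sigma,\delta^B).$$
Their sum is $\sum q_i$, where $q_1\ge\dots\ge q_p$ are the eigenvalues of $Q\Sigma(\Sigma+A)^{-1}\Sigma$. For known $\Sigma$, with all three matrices diagonal, Berger exhibited a minimax estimator with regret at most $q_1+q_2$. Tan (2015) obtained a similar guarantee simultaneously over a scale family of priors, again for known $\Sigma$.

In his Remark 4, Berger suggested that his estimator would remain minimax, and would still give substantial improvement, if $\Sigma$ were replaced by an estimate with a moderate number of degrees of freedom. He left this open, noting the difficulty caused by the dependence of the ordered $q_i$ on the estimate.

Estimators satisfying (1.1) were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979, 1986), and Berger and Haff (1983). They use the inverse of $W=\sum Y_iY_i'$. In the first two of these papers the shrinkage is proportional to the smallest eigenvalue of $QW$. Chételat and Wells (2012) allow $p>n$, but for the invariant loss. Wang, Tong, Cao and Miao (2014) treat a fixed quadratic loss asymptotically. We know of no earlier estimator that combines (1.1) with a guarantee like Berger's for general $Q$, $A$ and $\Sigma$.

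This paper supplies one. Write
$$t=\operatorname{tr}(Q\Sigma),\quad \ell=\lambda_{\max}(Q\Sigma),\quad d=\operatorname{tr}B_\Sigma,\quad m=\lambda_{\max}(B_\Sigma)<1,\quad \kappa=\frac{\lambda_{\max}(QA)}{\lambda_{\min}(QA)}.$$
The number $d$ counts the directions in which the prior is informative. The number $\kappa$ is known to the user. If $n\ge2$ and $n\ge40\log(n\kappa)$, our estimator $\delta^*$ satisfies (1.1) exactly, and for every $\Sigma$,
$$\operatorname{Reg}(\Sigma,\delta^*)^{1/2}\le (q_1+q_2)^{1/2}+C\left\{\frac{td+\ell m\log(n\kappa)}{n}\right\}^{1/2}. \tag{1.2}$$
Throughout, $C$ denotes a universal constant whose value may change. The matrices need not commute, $\Sigma$ may be arbitrarily ill conditioned, and $p$ may exceed $n$.

The term in $\log\kappa$ has no counterpart when $\Sigma$ is known. The following example shows where it comes from.

**Example 1.** Let $p=2k$, $\mu=0$, $0<\varepsilon\le1$, and
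$$Q=\begin{pmatrix}I_k&0\\0&\varepsilon I_k\end{pmatrix},\qquad A=\begin{pmatrix}\varepsilon^{-1}I_k&0\\0&I_k\end{pmatrix},\qquad \Sigma_\beta=\begin{pmatrix}I_k+\beta\beta'&\beta\\ \beta'&I_k\end{pmatrix},$$
where $\beta$ is a $k\times k$ matrix. Here $\kappa=\varepsilon^{-2}$. For small $\varepsilon$, the first block carries the loss and the second carries the prior information. When $\beta\ne0$, the second block predicts part of the error in the first, and a real saving is available. When $\beta=0$, almost nothing can be saved, so a minimax estimator must nearly equal $X$. It can therefore exploit the correlation only when the evidence against $\beta=0$ is very strong.

Section 2 constructs the estimator and proves its minimaxity. Section 3 proves (1.2) and gives a version for the diagonal case in which $\kappa$ and $d$ disappear. It then returns to Example 1 for lower bounds that apply to all minimax estimators. Section 4 contains concluding remarks.

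## 2. The Minimax Estimator

Replace $X$ by $Q^{1/2}(X-\mu)$ and $Y_i$ by $Q^{1/2}Y_i$. This leaves $q_i,t,\ell,d,m$ and $\kappa$ unchanged. We therefore assume $Q=I$ and $\mu=0$, except when discussing Example 1. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_j$ is the $L^j$ norm of a random variable.

The estimator has two parts. The first shrinks as though a pilot matrix $\Lambda$ were the true covariance matrix, provided that the data pass a test. The test sometimes passes wrongly, and this alone would destroy minimaxity. The second part makes a small saving at every $\Sigma$, enough to pay for those errors.

Fix a nonnegative definite $\Lambda$, and put $B_\Lambda=\Lambda(\Lambda+A)^{-1}$ and $P_\Lambda=B_\Lambda\Lambda$. Let $q_i(\Lambda)$ be the ordered eigenvalues of $P_\Lambda$, and define
$$\rho_\Lambda=q_1(\Lambda)+q_2(\Lambda),\qquad c=c_\Lambda=\sum_{i\ge3}q_i(\Lambda).$$
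If $c=0$, the estimator is $\delta^\Lambda=X$. Suppose that $c>0$. Let $F$ be the symmetric matrix obtained by applying $x\mapsto\min\{1,q_3(\Lambda)/x\}^{1/2}$ to $P_\Lambda$, with value $1$ at $x=0$. Put
$$G=FB_\Lambda,\qquad N=FP_\Lambda F=G\Lambda F .$$
Then $\|F\|\le1$, the rank of $G$ is at least three, and $N$ has eigenvalues $\min\{q_i(\Lambda),q_3(\Lambda)\}$. For square matrices define the concave function
$$\phi(M)=\operatorname{tr}M-2\|M\|.$$
We have
$$\phi(N)=c,\qquad \operatorname{tr}N\le3c. \tag{2.1}$$
Flattening the largest $q_i$ in this way follows Berger (1982) and Tan (2015). Conditions involving $\phi$ appear already in Bock (1975).

Let $\psi(v)=\min(1,c/|v|^2)$ and $J(v)=\psi(v)v$. We consider estimators $X-HJ(GX)$, where the matrix $H$ depends on the $Y_i$. For these, minimaxity follows from an inequality that does not involve $\theta$.

**Lemma 1.** *If $E\|H\|^2<\infty$, then*
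$$R\{\theta,\Sigma,X-HJ(GX)\}\le\operatorname{tr}\Sigma-\Psi(H)\,E\psi(GX),$$
*where $\Psi(H)=2\phi(G\Sigma\,EH)-c\,E\|H\|^2$. The functional $\Psi$ is concave.*

**Proof.** Almost everywhere,
$$\nabla J(v)=\psi(v)\{I-2\cdot1_{\{|v|^2>c\}}\,vv'/|v|^2\}. \tag{2.2}$$
Since $H$ is independent of $X$, the identity of Stein (1981) gives
$$E(X-\theta)'HJ(GX)=E\operatorname{tr}\{G\Sigma(EH)\nabla J(GX)\}\ge\phi(G\Sigma\,EH)\,E\psi(GX).$$
Also $|J|^2\le c\psi$. Expanding the squared error gives the bound. Concavity follows from that of $\phi$ and of $-\|\cdot\|^2$. □

We next need an $H$ for which $\Psi(H)>0$ at every $\Sigma$. Three of the $Y_i$ suffice. Let $Z=(GY_1,GY_2,GY_3)$, a $p\times3$ matrix, and define
$$\Gamma=Z'Z,\qquad s=1/\operatorname{tr}\Gamma^{-1},\qquad \Pi=Z\Gamma^{-1}Z',\qquad U=sZ\Gamma^{-2}Z',$$
$$M_0=s(I-\Pi-U+4U^2),\qquad H_0=\frac{G'M_0}{9c\|G\|^2}.$$
Let $\Omega=G\Sigma G'$, and let $\omega>0$ be the sum of all but the two largest eigenvalues of $\Omega$. The matrix $M_0$ is obtained by prescribing the result of an integration by parts, as in the "seed function" method of Gleser (1986).

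**Lemma 2.** *For every $\Sigma$,*
$$\Omega\,EM_0=E(s^2\Pi),\qquad \|M_0\|\le3s,\qquad Es^2\ge\omega^2/180000 .$$

**Proof.** See the Appendix. □

Since $\phi(\Pi)=1$, Jensen's inequality gives $\phi\{E(s^2\Pi)\}\ge Es^2$. Hence
$$\Psi(H_0)\ge\frac{Es^2}{9c\|G\|^2}\ge\frac{a_0\,\omega^2}{c\|G\|^2},\qquad a_0=\frac1{1620000}. \tag{2.3}$$

For the test, put
$$\nu=\lceil n/2\rceil,\qquad S=\nu^{-1}\sum_{i\le\nu}Y_iY_i',\qquad \hat\sigma^2=\|S\|\operatorname{tr}(GSG').$$

**Lemma 3.** *There is a universal $C_1$ with the following property. If $O$ is a fixed matrix with $\|O\|\le3$, and $\xi=\operatorname{tr}\{G(S-\Sigma)FO\}$, then*
$$\|\xi/\hat\sigma\|_{2j}\le C_1(j/n)^{1/2}$$
*for all integers $1\le j\le n/32$.*

**Proof.** See the Appendix. □

Set $K=5e^6C_1$. Choose $\gamma\ge1$ and put $L=\log(n\gamma)$. Let $\mathcal E$ be the event that
$$\text{(a) }\ \phi(GSF)\ge\tfrac34c,\qquad \text{(b) }\ K^2L\hat\sigma^2\le nc^2,\qquad \text{(c) }\ \|G\|\operatorname{tr}S\le n\gamma^{1/2}c .$$
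The proposed estimator is
$$\delta^\Lambda=X-\left\{\Big(1-\frac1n\Big)1_{\mathcal E}\,F+\frac1nH_0\right\}J(GX). \tag{2.4}$$

**Theorem 1.** *Suppose that $n\ge2$ and $n\ge40\log(n\gamma)$. Then $\delta^\Lambda$ is minimax for every nonnegative definite $\Lambda$. It remains minimax when $\Lambda$ is any measurable nonnegative definite function of $Y_{\nu+1},\dots,Y_n$.*

**Proof.** The second assertion follows from the first by conditioning. Fix $\Lambda$ with $c>0$, fix $\Sigma$, and write $\phi_0=\phi(G\Sigma F)$. Then
$$\Psi(1_{\mathcal E}F)\ge(2\phi_0-c)P(\mathcal E).$$
By Lemma 1 and (2.3), it suffices to show that, when $\phi_0<c/2$,
$$(c-2\phi_0)P(\mathcal E)\le\frac{a_0\,\omega^2}{nc\|G\|^2}. \tag{2.5}$$
The hypothesis forces $n>200$, so $L>5$. Thus $j=\lceil L\rceil$ satisfies $6\le j\le1.2L\le n/32$.

First, $\mathcal E$ requires a large deviation. Choose unit vectors $a,b$ with $a'G\Sigma Fb=\|G\Sigma F\|$, and let $O=I-2ba'$. Then $\operatorname{tr}(MO)\ge\phi(M)$ for every $M$, with equality at $M=G\Sigma F$. By (a), the variable $\xi$ of Lemma 3 satisfies $\xi\ge\frac34c-\phi_0$ on $\mathcal E$. In particular, $4\xi/c\ge1$ and $c-2\phi_0\le2\xi$ there. By (b), on $\mathcal E$,
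$$\frac{4\xi}{c}\le\eta:=\frac4K\Big(\frac nL\Big)^{1/2}\frac{|\xi|}{\hat\sigma}.$$
These facts and Lemma 3 give
$$(c-2\phi_0)1_{\mathcal E}\le\tfrac12c\,\eta^j1_{\mathcal E},\qquad \|\eta\|_{2j}\le5C_1/K=e^{-6}. \tag{2.6}$$

Second, $\mathcal E$ is unlikely when $\omega$ is small. Let $\Pi_0$ project onto the orthogonal complement of two leading eigenvectors of $\Omega$, and put $w=\operatorname{tr}(\Pi_0GSG')$. The variable $w/\omega$ is a convex combination of $\chi_1^2$ variables, so $Ew^4\le105\omega^4$. Because $I-\Pi_0$ has rank two, $\phi(M)\le\operatorname{tr}(\Pi_0M)$ for every $M$. On $\mathcal E$, therefore,
$$\tfrac34c\le\operatorname{tr}(\Pi_0GSF)\le(w\operatorname{tr}S)^{1/2}.$$
By (c), this implies $w\ge c\|G\|/(2n\gamma^{1/2})$.

Combine this with (2.6) and apply the Cauchy–Schwarz inequality:
$$(c-2\phi_0)P(\mathcal E)\le\frac{2n^2\gamma}{c\|G\|^2}E(\eta^jw^2)\le21\,n^2\gamma\,e^{-6j}\frac{\omega^2}{c\|G\|^2}.$$
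Since $n^3\gamma\le e^{3j}$ and $21e^{-3j}\le21e^{-18}<a_0$, we obtain (2.5). □

The proof uses no continuity in $\Lambda$. The dependence of the ordered eigenvalues on the pilot therefore causes no difficulty.

## 3. Evaluation of the Minimax Estimator

Expectations now include $\theta\sim N_p(0,A)$. Thus $X\sim N_p(0,V)$ with $V=\Sigma+A$, and
$$\operatorname{Reg}(\Sigma,\delta)=E|\delta-\delta^B|^2.$$
Note that $\Sigma\le mV$ and $P_\Sigma\le m\Sigma$. Every minimax $\delta$ therefore satisfies
$$\operatorname{Reg}(\Sigma,\delta)\le\operatorname{Reg}(\Sigma,X)=\rho_\Sigma+c_\Sigma\le tm. \tag{3.1}$$

We use two facts about a sample covariance matrix $S$ formed from $\nu$ centered normal vectors. For fixed square matrices $M_1,M_2$, put $M=M_1(S-\Sigma)M_2$. Then
$$\max\{E\|M\|_F^2,\;E(\operatorname{tr}M)^2\}\le\frac{E\big(|M_1Y_1|^2|M_2'Y_1|^2\big)}{\nu}\le\frac3\nu\operatorname{tr}(M_1\Sigma M_1')\operatorname{tr}(M_2'\Sigma M_2). \tag{3.2}$$
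Also, by Koltchinskii and Lounici (2017),
$$(E\|S-\Sigma\|^2)^{1/2}\le C\{(\|\Sigma\|\operatorname{tr}\Sigma/\nu)^{1/2}+\operatorname{tr}\Sigma/\nu\}. \tag{3.3}$$

We begin with the case of a correct pilot.

**Lemma 4.** *If $c>0$ and $z\sim N_p(0,P_\Lambda)$, then $E|z-FJ(Fz)|^2\le\rho_\Lambda$.*

**Proof.** Put $v=Fz\sim N_p(0,N)$. Since $\|F\|\le1$,
$$|z|^2-|z-FJ(v)|^2\ge\{2\psi(v)-\psi(v)^2\}|v|^2\ge2c-c^2/|v|^2 .$$
The rank of $N$ is at least three, so Stein's identity applies to $v/|v|^2$. It gives
$$1=E\left\{\frac{\operatorname{tr}N}{|v|^2}-\frac{2v'Nv}{|v|^4}\right\}\ge\phi(N)E|v|^{-2}=c\,E|v|^{-2}.$$
Hence $E|z-FJ(v)|^2\le\operatorname{tr}P_\Lambda-c=\rho_\Lambda$. □

When $\Sigma$ is known, take $\Lambda=\Sigma$. Lemmas 1 and 4 then show that $X-FJ(GX)$ has risk at most $t$ and regret at most $q_1+q_2$. This is Berger's guarantee.

To measure the error of a pilot, put $T=B_\Sigma V^{1/2}=\Sigma V^{-1/2}$, so that $TT'=P_\Sigma$. Put $T_1=B_\Lambda V^{1/2}$, and define
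$$D=\|T_1-T\|_F+\min\{\|T_2-T\|_F:\ T_2T_2'=P_\Lambda\}.$$

**Lemma 5.** *Under the hypotheses of Theorem 1, for every fixed $\Lambda$ and every $\Sigma$,*
$$\operatorname{Reg}(\Sigma,\delta^\Lambda)^{1/2}\le\rho_\Sigma^{1/2}+C\left\{D^2+\frac{t(m+\gamma^{-1/2}\|B_\Lambda\|)+\ell mL}{n}\right\}^{1/2}.$$

**Proof.** Let $T_2$ attain the minimum, so that $\|T_1-T_2\|_F\le D$. The ordered singular values of two matrices differ, in Euclidean norm, by at most the Frobenius distance between the matrices (Mirsky, 1960). Thus
$$|\rho_\Lambda^{1/2}-\rho_\Sigma^{1/2}|\le D,\qquad |c^{1/2}-c_\Sigma^{1/2}|\le D .$$
If $c^{1/2}\le100D$, then $c_\Sigma\le(101D)^2$, and the result follows from Theorem 1 and (3.1). Assume from now on that $D<c^{1/2}/100$. In particular, $c_\Sigma\le2c$.

Write $X=V^{1/2}\zeta$ with $\zeta$ standard normal, and let $\delta^1=X-FJ(GX)$. Then
$$\delta^1-\delta^B=T\zeta-FJ(FT_1\zeta).$$
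By (2.2), $J$ is 1-Lipschitz. Replacing both $T$ and $T_1$ by $T_2$ and using Lemma 4, we get
$$\operatorname{Reg}(\Sigma,\delta^1)^{1/2}\le\rho_\Lambda^{1/2}+2D\le\rho_\Sigma^{1/2}+3D.$$
The event $\mathcal E$ is independent of $X$. Both $X$ and $X-H_0J(GX)$ satisfy (3.1). Convexity of the regret therefore gives
$$\operatorname{Reg}(\Sigma,\delta^\Lambda)\le(\rho_\Sigma^{1/2}+3D)^2+2c\,P(\mathcal E^c)+tm/n. \tag{3.4}$$

It remains to bound $P(\mathcal E^c)$. We have
$$G\Sigma F=(FT_1)(FT)',\qquad N=(FT_2)(FT_2)',\qquad \|FT_2\|_F^2\le3c.$$
The nuclear norm of $G\Sigma F-N$ is consequently at most $2(3c)^{1/2}D+D^2\le0.04c$. By (2.1), $\phi(G\Sigma F)\ge c-0.12c>\frac78c$. Moreover,
$$\operatorname{tr}\Omega\le m\operatorname{tr}(GVG')=m\|FT_1\|_F^2\le4mc .$$

If (a) fails, then $M=G(S-\Sigma)F$ satisfies $|\operatorname{tr}M|+2\|M\|_F>c/8$. By (3.2), this has probability at most $Ctm/(nc)$.

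By (3.3) and the Cauchy–Schwarz inequality, $E\hat\sigma^2\le C(\ell+t/n)mc$. Since $L\le n$, Markov's inequality shows that (b) fails with probability at most $C(\ell mL+tm)/(nc)$.

Finally, Markov's inequality and $\|G\|\le\|B_\Lambda\|$ show that (c) fails with probability at most $t\gamma^{-1/2}\|B_\Lambda\|/(nc)$. Substituting the three bounds in (3.4) completes the proof. □

Now let $\delta^*$ be the estimator (2.4) with
$$\gamma=\kappa,\qquad \Lambda=(n-\nu)^{-1}\sum_{i>\nu}Y_iY_i'. \tag{3.5}$$

**Theorem 2.** *If $n\ge2$ and $n\ge40\log(n\kappa)$, then $\delta^*$ is minimax and satisfies (1.2) for every positive definite $\Sigma$.*

**Proof.** Minimaxity follows from Theorem 1. We bound the conditional regret given $\Lambda$ and then average.

The matrix
$$A^{-1/2}B_\Lambda A^{1/2}=I-A^{1/2}(\Lambda+A)^{-1}A^{1/2}$$
is symmetric and nonnegative definite, and its trace is concave in $\Lambda$. Hence
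$$E\,\kappa^{-1/2}\|B_\Lambda\|\le E\operatorname{tr}B_\Lambda\le d. \tag{3.6}$$

Put $\Xi=(\Lambda-\Sigma)V^{-1/2}$ and $\Delta=V^{-1/2}\Xi$, and let $\mathcal A=\{\|\Delta\|\le1/2\}$. The covariance matrix of $V^{-1/2}Y_i$ has norm $m<1$ and trace $d$. By (3.3),
$$P(\mathcal A^c)\le C\min(1,\;d/n+d^2/n^2)\le Cd/n. \tag{3.7}$$

Since $\Lambda+A=V^{1/2}(I+\Delta)V^{1/2}$, we have
$$T_1-T=(\Xi-T\Delta)(I+\Delta)^{-1}.$$
The matrix $T_2=(T+\Xi)(I+\Delta)^{-1/2}$ satisfies $T_2T_2'=P_\Lambda$. Also $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le1/2$. It follows that
$$D\le4(\|\Xi\|_F+\|T\Delta\|_F)\qquad\text{on }\mathcal A.$$
Now $T\Delta=B_\Sigma(\Lambda-\Sigma)V^{-1/2}$, and $\operatorname{tr}(B_\Sigma\Sigma B_\Sigma')\le\operatorname{tr}P_\Sigma\le t$. Two applications of (3.2) give
$$E(D^21_{\mathcal A})\le Ctd/n. \tag{3.8}$$

Use Lemma 5 on $\mathcal A$. On $\mathcal A^c$ use (3.1), which applies because the estimator is minimax conditionally on $\Lambda$. The square root of the conditional regret is then at most
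$$\rho_\Sigma^{1/2}+C\left\{D^21_{\mathcal A}+t1_{\mathcal A^c}+\frac{t(m+\kappa^{-1/2}\|B_\Lambda\|)+\ell mL}{n}\right\}^{1/2}.$$
Minkowski's inequality, (3.6)–(3.8) and $m\le d$ yield (1.2). □

When $d$ is comparable to $n$ or larger, the sample covariance matrix is a poor pilot. Theorem 1 allows a pilot based on any conjectured structure, and minimaxity holds even if the conjecture is wrong. The diagonal case is the simplest instance.

**Corollary 1.** *Let $Q$ and $A$ be diagonal, and let $n\ge215$. In (2.4), take $\gamma=1$ and use the diagonal part of the matrix in (3.5) as the pilot. The resulting estimator $\delta^D$ satisfies (1.1) for all $\Sigma$, diagonal or not. For every diagonal $\Sigma$,*
$$\operatorname{Reg}(\Sigma,\delta^D)^{1/2}\le(q_1+q_2)^{1/2}+C\{(t+\ell\log n)/n\}^{1/2}.$$

**Proof.** Here $n\ge40\log n$ and $\|B_\Lambda\|\le1$. Let $\Sigma$ be diagonal, and write $\Lambda_{ii}=u_i\Sigma_{ii}$, so that $E(u_i-1)^2=2/(n-\nu)$. Take $T_2=\Lambda(\Lambda+A)^{-1/2}$. Both $(T_1)_{ii}/T_{ii}$ and $(T_2)_{ii}/T_{ii}$ lie between $1$ and $u_i$. Hence $ED^2\le C\|T\|_F^2/n\le Ct/n$. Apply Theorem 1, Lemma 5 and Minkowski's inequality. □

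**Example 1 (continued).** We return to the original coordinates and show that no minimax estimator can avoid the remainders in (1.2).

**Theorem 3.** *Consider Example 1 with $k\ge2$.*

(i) *Let $n\ge1$ and $\beta=uI_k$, where $0\le u\le1/5$. Then $q_k\ge u^2/2$, but every minimax estimator satisfies*
$$\operatorname{Sav}(\Sigma_\beta,\delta)\le10k\,\kappa^{-1/4}\exp(6knu^2).$$

(ii) *There is a universal $C_0$ with the following property. Suppose that $\kappa\ge n^{16}$ and $n\ge C_0(k+\log\kappa)$. Put*
$$\lambda=(k^2+\log\kappa)/n,\qquad \mathcal B=\{\beta:\|\beta\|^2\le\lambda/k\}.$$
*Then*
$$C^{-1}\lambda\le\inf_{\delta\ \mathrm{minimax}}\ \sup_{\beta\in\mathcal B}\operatorname{Reg}(\Sigma_\beta,\delta)\le C\lambda .$$
*On $\mathcal B$ we have $td\le6k^2$, $\ell m\le3$ and $q_1+q_2\le C\lambda/k$.*

**Proof.** Write $e=X-\theta$, $g=X-\delta$, $b=E_\beta(e\mid X)$ and $|x|_Q^2=x'Qx$. The regret is $E_\beta|g-b|_Q^2$. Subscripts $1$ and $2$ on vectors denote the two blocks.

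We have $E_\beta(e_1\mid X_2)=\beta X_2/2$, with residual covariance matrix $\Phi=I+\beta\beta'/2$. Conditioning also on $X_1$ gives
$$b_1=\beta X_2/2+h,\qquad \operatorname{Cov}(h)=\Phi(\Phi+\varepsilon^{-1}I)^{-1}\Phi\le\varepsilon\Phi^2, \tag{3.9}$$
where $h$ is independent of $X_2$. The $q_i$ are the eigenvalues of $\operatorname{Cov}(Q^{1/2}b)$. Its first diagonal block is $\beta\beta'/2+\operatorname{Cov}(h)$, and its second is at most $\varepsilon I$. Interlacing gives $q_k\ge u^2/2$ when $\beta=uI$. Also,
$$q_1\le\|\beta\|^2/2+4\varepsilon\qquad\text{when }\|\beta\|\le1. \tag{3.10}$$

*Proof of (i).* The argument is a constrained risk inequality of the kind introduced by Brown and Low (1996). At $\beta=0$, minimaxity gives
$$E_0|g-b|_Q^2\le E_0|b|_Q^2\le\tfrac32k\varepsilon,$$
and hence $E_0|g|_Q^2\le6k\varepsilon$.

Let $\mathcal L$ be the likelihood ratio of $\beta=uI$ to $\beta=0$ for $(\theta,e,Y_1,\dots,Y_n)$. Under $\beta=0$ it is a product of $k(n+1)$ independent factors $\exp(uxy-u^2y^2/2)$, with $x,y$ independent standard normal. Each factor has fourth moment $(1-12u^2)^{-1/2}\le\exp(12u^2)$. By Hölder's inequality,
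$$\operatorname{Sav}(\Sigma_\beta,\delta)\le2E_0(\mathcal L\,e'Qg)\le2\exp\{3k(n+1)u^2\}\,(12k^2)^{1/4}(6k\varepsilon)^{1/2}.$$
Since $\varepsilon=\kappa^{-1/2}$, this proves (i).

*Proof of (ii).* Take $C_0\ge200$. On $\mathcal B$ we have $\|\beta\|\le1$, so $t\le3k$, $\ell\le3$ and $d\le2k$. Also $\varepsilon\le n^{-8}\le\lambda/k$. The last assertion now follows from (3.10), and the upper bound follows from Theorem 2.

For the lower bound, first take $\beta=uI$ with $u^2=\log\kappa/(48kn)$. This matrix belongs to $\mathcal B$, and $u\le1/5$. By (i),
$$\operatorname{Reg}(\Sigma_\beta,\delta)\ge\frac{\log\kappa}{96n}-10k\kappa^{-1/8}\ge\frac{\log\kappa}{96n}-\frac{10k}{n^2}\ge\frac{\log\kappa}{192n}. \tag{3.11}$$

Next give $\beta$ independent $N(0,\alpha/n)$ entries, where $\alpha\le1$ is a small universal constant. Let $\tilde g$ be the projection of $g_1$ onto the centered ball of radius $(\lambda/k)^{1/2}|X_2|/2$.

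Given $(\theta,e,Y_1,\dots,Y_n)$, the rows of $\beta$ are independent and normal with precision matrix
$$\Theta=(n/\alpha)I+\sum yy'.$$
The sum runs over the second blocks $y$ of $e,Y_1,\dots,Y_n$. The vector $\theta_2$ is standard normal and independent of these blocks. Averaging over $\beta$ as well, and using Jensen's inequality, we obtain
$$E|\tilde g-\beta X_2/2|^2\ge\frac k4E(X_2'\Theta^{-1}X_2)\ge\frac k4E\operatorname{tr}\Theta^{-1}\ge\frac{k^2}{4(n/\alpha+n+1)}\ge\frac{\alpha k^2}{12n}.$$

For $\beta\notin\mathcal B$ we have $\|\beta\|^2>k/n$, and so
$$E_\beta|\tilde g-\beta X_2/2|^2\le2k\|\beta\|^2\le2n\|\beta\|^4.$$
By (3.3), applied to the columns of $\beta$, $E\|\beta\|^4\le C(\alpha k/n)^2$. These $\beta$ therefore contribute at most $C\alpha^2k^2/n$ to the average. For $\beta\in\mathcal B$, the projection cannot increase the distance to $\beta X_2/2$. With $\alpha$ small enough, it follows that
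$$\sup_{\beta\in\mathcal B}E_\beta|g_1-\beta X_2/2|^2\ge\frac{\alpha k^2}{24n}.$$
By (3.9), on $\mathcal B$ the regret is at least $\frac12E_\beta|g_1-\beta X_2/2|^2-3k\varepsilon$. Since $\varepsilon\le n^{-8}$, its supremum is at least $\alpha k^2/(96n)$ once $C_0$ is large enough. Together with (3.11), this proves (ii). □

For large $k$, the term $q_1+q_2$ is negligible in (ii). Taking $k^2$ much larger than $\log\kappa$, and then much smaller, shows that neither remainder in (1.2) can be omitted or multiplied by a factor tending to zero.

Part (i) bears directly on Berger's suggestion. Take $p=6$ and $\beta=I_3/5$. With $\Sigma$ known, one can save at least $q_3\ge1/50$ without ever exceeding the risk of $X$, whatever the value of $\kappa$. With $\Sigma$ unknown, every minimax estimator saves at most $30e^{n}\kappa^{-1/4}$. For fixed $n$, this tends to zero as $\kappa\to\infty$. Retaining any fixed part of the saving thus requires $n$ to grow at least in proportion to $\log\kappa$, which is the order assumed in Theorem 2.

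## 4. Concluding Remarks

**Remark 1.** The coefficient of $(q_1+q_2)^{1/2}$ in (1.2) cannot be lowered. Take $Q=A=I_3$ and $\Sigma=\operatorname{diag}(1,1,\epsilon)$, so that $q_1+q_2=1$. Average the first two components of a minimax $\delta$ over the marginal law of $X_3$ and the $Y_i$. This gives a bivariate estimator with risk at most $2+\epsilon$ and Bayes risk at most $r(\Sigma,\delta)$.

As $\epsilon\to0$, with $n$ varying arbitrarily, these estimators have weak limit points in $L^2\{N_2(0,I)\}$. Risks and Bayes risks are weakly lower semicontinuous. Since the usual bivariate estimator is admissible (Stein, 1956), each limit has risk identically $2$. Hence $\liminf r(\Sigma,\delta)\ge2$. As $r(\Sigma,\delta^B)\to1$, the regret has lower limit at least $1$.

**Remark 2.** The logarithmic term arises only when minimaxity is demanded and $\Sigma$ is also unknown. In Theorem 3(ii), knowledge of $\Sigma$ permits regret at most $C\lambda/k$. If minimaxity is dropped instead, take $g_1=\hat\beta X_2/2$ and $g_2=0$, where $\hat\beta$ is the upper right block of $W/n$. By (3.2) and (3.9), the regret on $\mathcal B$ is then at most $Ck^2/n$.

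**Remark 3.** The estimator depends on how the $Y_i$ are split. Its conditional expectation given the sufficient statistic $(X,W)$ does not, and has no larger risk. Theorems 1 and 2 and Corollary 1 therefore also hold for estimators based only on $X$ and the Wishart matrix.

**Remark 4.** The constants are large, and would need sharper calibration before use with small samples. The lower bounds show that (1.2) is sharp as a uniform statement, but not that it is sharp at each $(Q,A,\Sigma)$. We have not determined whether $\log(n\kappa)$ can be replaced by $\log\kappa$ when $\kappa$ is small. Nor do we determine when Berger's own estimator, with $W/n$ substituted for $\Sigma$, is minimax.

## Appendix. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The columns $z_1,z_2,z_3$ of $Z$ are independent $N_p(0,\Omega)$ vectors, and are almost surely linearly independent. Fix $x\in\mathbb R^p$ and put
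$$f(Z)=s^2\Gamma^{-1}Z'x\in\mathbb R^3,$$
so that $s^2\Pi x=\sum_iz_if_i$. At matrices of rank three,
$$d(\Gamma^{-1}Z'x)=\Gamma^{-1}(dZ)'(I-\Pi)x-\Gamma^{-1}Z'(dZ)\Gamma^{-1}Z'x,$$
$$ds=2s^2\operatorname{tr}(\Gamma^{-2}Z'\,dZ).$$
Since $\|\Gamma^{-1}\|\le1/s$, we have $|f|\le s^{3/2}|x|$, and the first derivatives of $f$ are bounded by $Cs|x|\le C\|Z\|^2|x|$. Thus $f$, extended by zero to matrices of smaller rank, is locally Lipschitz with derivatives of polynomial growth. Gaussian integration by parts applies, also for singular $\Omega$, and gives
$$E(s^2\Pi)x=\Omega\,E\sum_i\nabla_{z_i}f_i .$$
In the differentials above, move the $i$th column in a direction $a$, take the $i$th component, and sum over $i$. The result is
$$a'\sum_i\nabla_{z_i}f_i=s\,a'(I-\Pi)x-s^2a'Z\Gamma^{-2}Z'x+4s^3a'Z\Gamma^{-3}Z'x=a'M_0x .$$
This proves the first assertion.

The matrix $U$ is nonnegative definite, has trace one, and has the same range as $\Pi$. The eigenvalues of $M_0/s$ are therefore $1$ or of the form $4u^2-u$ with $0\le u\le1$. This proves the second assertion.

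Finally, $1/s=\sum_i\tau_i^{-2}$, where $\tau_i$ is the distance from $z_i$ to the span of the other two columns. Given those columns, $\tau_i^2$ is distributed as $\sum_l b_l\zeta_l^2$, where the $\zeta_l$ are independent standard normal, $b_l\ge0$ and $\sum b_l\ge\omega$. For $u>0$, conditionally on those columns,
$$P(\tau_i^2\le u\omega)\le e^{1/2}E\exp\{-\tau_i^2/(2u\omega)\}=e^{1/2}\prod_l\Big(1+\frac{b_l}{u\omega}\Big)^{-1/2}\le(eu)^{1/2}.$$
Take $u=1/100$. A union bound gives $P(s\ge\omega/300)\ge1/2$, which proves the third assertion. □

**Proof of Lemma 3.** Put $\sigma^2=\|\Sigma\|\operatorname{tr}\Omega$. Let $b_l$ be the eigenvalues of the symmetric part of $\Sigma^{1/2}FOG\Sigma^{1/2}$. Then $\sum b_l^2\le9\sigma^2$, and $\xi$ has the distribution of
$$\nu^{-1}\sum_{i\le\nu}\sum_lb_l(\zeta_{il}^2-1),$$
with independent standard normal $\zeta_{il}$. The moment form of Bernstein's inequality gives
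$$\|\xi\|_{4j}\le C\sigma\{(j/\nu)^{1/2}+j/\nu\}\le C\sigma(j/n)^{1/2}.$$

Evaluating $S$ at a leading eigenvector of $\Sigma$ shows that $\|S\|/\|\Sigma\|$ is at least a $\chi_\nu^2/\nu$ variable. The ratio $\operatorname{tr}(GSG')/\operatorname{tr}\Omega$ is a convex combination of such variables. Since $4j\le\nu/4$, the Cauchy–Schwarz and Jensen inequalities give
$$E(\sigma/\hat\sigma)^{4j}\le E(\nu/\chi_\nu^2)^{4j}=\prod_{i=1}^{4j}\frac{\nu}{\nu-2i}\le2^{4j}.$$
Therefore $\|\xi/\hat\sigma\|_{2j}\le\|\xi/\sigma\|_{4j}\,\|\sigma/\hat\sigma\|_{4j}\le C_1(j/n)^{1/2}$. □
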